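# Two Priors, One Network: A Sharp Threshold for Fitting Separable Data in Split Federated Learning with Logit Adjustments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split Federated Learning (SFL) trains the lower layers of a network on clients and the upper layers on a server. SCALA counters label skew by adjusting the logits with two priors: the concatenated label distribution for the server, and the local one for each client. We ask whether the resulting method can fit separable data. For ReLU networks with an output bias and any depth, width and split point, we determine the limits of its continuous-time dynamics on two-class threshold tasks. There is a sharp threshold, set by which classes share clients, below which no initialization drives the loss to zero, although either prior alone does. An arbitrarily small single-class client can hold accuracy near chance from every initialization. The obstruction extends to any input dimension, any number of classes, and the stochastic algorithm with diminishing learning rates.

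## 1 Introduction

SFL [2] lets resource-limited clients train a deep model by offloading its upper layers to a server. Its performance suffers when label distributions differ across clients. Yang and Liu [1] address this with SCALA, which trains one server-side model on concatenated activations and applies logit adjustment [3], [4] twice. The server is updated with the prior of the concatenated labels. The gradient returned to each client is computed with that client's own prior.

The two halves of the network therefore follow different losses. This looks harmless on separable data, because every sequence of classifiers with diverging margin sends both losses to zero. Whether SCALA finds such a sequence is not settled in [1]. The convergence theorem there concerns a single objective, and the analysis of logit adjustment concerns one classifier update under one prior.

We show that SCALA can fail to find it. The output bias belongs to the server, so it settles where the server's residuals sum to zero. The clients' residuals generally do not sum to zero there, and the clients respond by rescaling their activations. If they shrink them, they can cancel all further progress by the server. Our contributions are as follows.

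- **Global dynamics.** On threshold tasks, every trajectory that ever beats chance either fits the data or stalls at a zero of one explicit function. This function does not depend on the architecture or the split point.
- **A sharp threshold.** Whether any initialization fits the data is decided by the sign of $r_2\omega_{21}-r_1\omega_{12}$. Here $r_1<r_2$ are the closest inputs of the two classes, and $\omega_{yy'}$ measures how often classes share a client.
- **Loss of accuracy.** A stall can leave accuracy within any $\varepsilon$ of chance. With two classes, this happens on some task for an open set of initializations unless the two losses are proportional. For some globally balanced label distributions, it happens for all initializations.
- **The stochastic algorithm.** We prove a corresponding obstruction for classes on concentric spheres, allowing minibatches, local iterations and partial participation.

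## 2 Related Works

### 2.1 Split Federated Learning and Label Skew

Convergence bounds for SFL on heterogeneous data appear in [1], [7], [8], and stability bounds in [9]. In these bounds both sides differentiate the same sample loss. Logit calibration with local statistics is used in federated learning in [5], [6]. Xu et al. [6] observe that a single-class client has zero adjusted loss, so training stops if every client has one class. In our examples every pair of classes shares a client, and the client loss alone would force separation if it were minimized.

### 2.2 Training on Separable Data

Gradient descent fits linearly separable data [10], and additive logit adjustments do not change its limiting direction [11]. Local gradient descent also fits such data under arbitrary heterogeneity [14]. For homogeneous networks [12] and networks with biases [13], gradient flow drives the loss to zero once it is small enough. We borrow from [12], [15] the use of Euler's identity to track layer norms.

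### 2.3 Summary and Motivation

Simultaneous descent on different losses need not converge [16], and mean errors have been linked to a transient collapse in another non-gradient method, direct feedback alignment [17]. The results in Section 2.2 nevertheless suggest that neither logit adjustment nor heterogeneity prevents fitting separable data. To our knowledge, their interaction across a split has not been analyzed.

## 3 Problem Formulation

### 3.1 Preliminaries

There are $M$ classes. Inputs of class $y$ follow a finitely supported law $Q_y$, common to all clients. Client $k$ has label distribution $P_k$. The logits are

$$s(x)=F(x)+b,\qquad F(x)=W_N\,\sigma(W_{N-1}\cdots\sigma(W_1x)), \tag{1}$$

where $\sigma$ is the ReLU and the widths are arbitrary. The clients train $w_c=(W_1,\dots,W_{N_c})$, where $1\le N_c<N$. The server trains the remaining $N_s=N-N_c$ layers $w_s$ and the bias $b\in\mathbb R^M$. We write $\theta=(w_c,w_s,b)$.

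The *margin* $\gamma(\theta)$ is the minimum of $s_y(x)-s_{y'}(x)$ over all data points $(x,y)$ and all $y'\ne y$. The training cross-entropy tends to zero exactly when $\gamma\to\infty$, and we then say that training *fits* the data. *Accuracy* is averaged over classes, with ties counted as errors.

For a prior $p$, the adjusted loss and its risk are

$$\ell_p(y,s)=-\log\frac{p_ye^{s_y}}{\sum_jp_je^{s_j}},\qquad R_p=\sum_{y:\,p_y>0}p_y\,\mathbb E_{Q_y}\ell_p(y,s(x)).$$

### 3.2 Algorithm Description

In each round of SCALA, a subset of the finitely many clients is drawn from a fixed law, independently of the past. It performs $I$ local iterations on fresh minibatches, whose sizes are proportional to the clients' data sizes. Client $k$ descends $\ell_{P_k}$, and the server descends $\ell_{P_s}$ on the concatenated minibatch. The client-side models are then averaged in proportion to data size.

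The prior $P_s$ may be the label histogram of the concatenated minibatch or the pooled distribution of the selected clients. We cover both readings. Let $\Pi_s$ be the law of $P_s$, and let $\Pi_c$ assign to $P_k$ the expected aggregation weight of client $k$. At a common model, the mean updates are the negative gradients of

$$L_s=\mathbb E_{p\sim\Pi_s}R_p,\qquad L_c=\mathbb E_{p\sim\Pi_c}R_p .$$

The continuous-time version of SCALA is thus

$$\dot w_c=-\nabla_{w_c}L_c,\qquad \dot w_s=-\nabla_{w_s}L_s,\qquad \dot b=-\nabla_bL_s . \tag{2}$$

A *trajectory* is a locally absolutely continuous curve satisfying (2) for almost every $t\ge0$. At a ReLU kink, any element of the Clarke Jacobian of $F$ may be used. There is one choice per input direction, shared by both sides.

### 3.3 Co-occurrence Ratios

**Assumption 1.** For each $y<M$, both $\Pi_s$ and $\Pi_c$ have an atom with $p_yp_{y+1}>0$.

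For $\bullet\in\{s,c\}$, let $A^\bullet_{yy'}=\mathbb E_{\Pi_\bullet}[\,p_{y'}\mathbf 1\{p_y>0\}\,]$. For $|y-y'|=1$, define

$$\omega_{yy'}=A^c_{yy'}/A^s_{yy'} .$$

Under full participation with the pooled prior, $\omega_{yy'}$ is the fraction of class $y'$ stored on clients that also hold class $y$.

## 4 Theoretical Analysis

### 4.1 Global Dynamics on Threshold Tasks

**Assumption 2.** (Threshold task) $M=2$, the inputs are positive scalars, and $r_1:=\max\operatorname{supp}Q_1<r_2:=\min\operatorname{supp}Q_2$.

By homogeneity, the score is $u=s_2(x)-s_1(x)=fx-\beta$, where $f=F_2(1)-F_1(1)$ and $\beta=b_1-b_2$. Every network (1) can separate such data. Define

$$\alpha_\bullet(u)=\mathbb E_{\Pi_\bullet}\frac{p_1p_2}{p_1+p_2e^u},\qquad \omega(u)=\frac{\alpha_c(u)}{\alpha_s(u)} .$$

Then $\omega(-\infty)=\omega_{12}$ and $\omega(+\infty)=\omega_{21}$. For a function $\varphi$ of $x$, put

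$$\langle\varphi\rangle=\mathbb E_{Q_2}[\alpha_s(u)\varphi]-\mathbb E_{Q_1}[e^u\alpha_s(u)\varphi].$$

Differentiating the losses gives three functions of $(f,\beta)$:

$$H:=\partial_\beta L_s=\langle1\rangle,\qquad G_s:=-\partial_fL_s=\langle x\rangle,\qquad G_c:=-\partial_fL_c=\langle x\,\omega(u)\rangle .$$

The bias is stationary on the curve $H=0$, which is the graph of an increasing function $f=h(\beta)$ (Lemma 2). The clients' push on the slope along this curve is

$$\Delta(\beta)=G_c(h(\beta),\beta).$$

We call a trajectory *active* if $f>0$ and $\beta>0$ at some time. An inactive trajectory has accuracy at most $1/2$ at all times, since it never classifies points of both classes correctly.

**Theorem 1.** *Under Assumptions 1 and 2, every active trajectory does exactly one of the following.*

1. *It fits the data, and $\beta\to\infty$.*
2. *It stalls: $\beta$ converges to a positive zero $\beta_\infty$ of $\Delta$, $f$ is bounded, and $\int_0^\infty|f-h(\beta)|\,dt<\infty$. Moreover, $\|w_s\|^2/t$ has a finite positive limit.*

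*Proof.* See Appendix A. ∎

A stall is not an equilibrium of the weights. The server-side weights grow like $\sqrt t$ while the classifier stops improving.

### 4.2 A Sharp Threshold for Fitting the Data

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every architecture and split point.*

*(a) If $r_2\omega_{21}<r_1\omega_{12}$, no trajectory fits the data. Every active trajectory stalls at one of finitely many zeros of $\Delta$.*

*(b) If $r_2\omega_{21}>r_1\omega_{12}$, all trajectories from some nonempty open set of initializations fit the data.*

*(c) If $\omega(u)$ is constant, every active trajectory fits the data.*

*Proof.* See Appendix B. ∎

Part (c) applies when both sides use the concatenated prior, and when both use the local priors. The failure in (a) is therefore caused by combining them. Moving more layers to the server does not change the threshold.

### 4.3 Effect on Accuracy

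**Theorem 3.** *Let $M=2$, let Assumption 1 hold, and let $\varepsilon>0$.*

*(a) If $\omega$ is strictly decreasing, there is a three-point threshold task with the following property. For every architecture, split point and initialization, the accuracy is at most $1/2+\varepsilon$ outside a set of times of finite measure.*

*(b) If $\omega$ is nonconstant then, possibly after exchanging the class names, there is a three-point threshold task on which the same bound holds, for every architecture and split point, from a nonempty open set of initializations with $f,\beta>0$.*

*Proof.* See Appendix C. ∎

By Theorems 2(c) and 3(b), all active trajectories fit all threshold tasks, in both class orders, **if and only if** $\omega$ is constant.

Under full participation with the pooled prior $P$, this means that every client holding both classes has $P_k=P$ exactly. Indeed, as a rational function of $e^u$, $\alpha_c$ has a pole at $-P_k(1)/P_k(2)$ for each such client, whereas $\alpha_s$ has only the pole $-P(1)/P(2)$.

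### 4.4 The Stochastic Algorithm with Multiple Classes

**Assumption 3.** (Concentric spheres) Inputs of class $y$ are $r_yv$, where $0<r_1<\dots<r_M$. The direction $v$ has the same finitely supported law on the unit sphere of $\mathbb R^d$ for every class.

Wide networks (1) separate these data, since sums of ReLU units approximate $\|x\|$.

**Theorem 4.** *Under Assumptions 1 and 3, suppose that*

$$\max_{y<M}\frac{r_{y+1}\,\omega_{y+1,y}}{r_y+r_{y+1}}<\min_{y<M}\frac{r_y\,\omega_{y,y+1}}{r_y+r_{y+1}} . \tag{3}$$

*Then there is $\gamma_0<\infty$, depending only on the radii, $\Pi_s$ and $\Pi_c$, such that the following hold for every architecture, split point and initialization.*

*(a) Every trajectory of (2) has $\liminf_t\gamma\le\gamma_0$.*

*(b) Run SCALA with any $I$ and with learning rate $\eta_t$ in round $t$, where $\sum_t\eta_t=\infty$. Then $\liminf_t\gamma(\theta^t)\le\gamma_0$ almost surely on the event*

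$$\sum_t\eta_t^2(1+\|\theta^t\|)^{3N}<\infty. \tag{4}$$

*(c) If $\eta_t=\eta_0(t+1)^{-q}$ with $\frac{3N+1}{3N+2}<q\le1$, and $\eta_0$ is small enough for the given problem and initialization, then (4) always holds. SCALA then fits the data with probability zero.*

*Proof.* See Appendix D. ∎

For $M=2$, condition (3) is the condition of Theorem 2(a). By Theorem 2(b), its threshold cannot be improved in part (a).

## 5 Examples

These examples are computed exactly. They use globally balanced labels, full participation and the pooled prior.

### 5.1 Effect of One Single-Class Client

Client 1 holds a fraction $\varrho\in(0,1)$ of class 1, and client 2 holds all remaining data. Then

$$\omega(u)=\frac{(1-\varrho)(1+e^u)}{1-\varrho+e^u},$$

which decreases strictly from $1$ to $1-\varrho$. No trajectory fits a task with $r_1/r_2>1-\varrho$. Theorem 3(a) applies however small $\varrho$ is.

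Take $\varrho=2/3$, with class 1 at $x=1$ and class 2 at $x=2$. On $H=0$ the two scores are $-m$ and $m$. The equation $\Delta=0$ reads $2\omega(m)=\omega(-m)$, whose only solution is $e^m=5$. Every active trajectory of every network (1) thus stalls at the classifier that gives the true class probability $5/6$.

### 5.2 Two Classes per Client

Take three clients of equal size and three spheres of radii $1,2,3$. Client $k$ holds classes $k$ and $k+1$ (mod 3) in the ratio $1:3$. Then $\omega_{y,y+1}=3/4$ and $\omega_{y+1,y}=1/4$, and (3) reads $1/6<1/4$. Single-class clients are therefore not needed for the obstruction.

## 6 Conclusion

We showed that using different priors on the two sides of a split can prevent a network from fitting separable data. On threshold tasks we identified the possible limits, the threshold for fitting, and the label distributions that are always safe. Using one prior on both sides removes the failure on these tasks.

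**Limitations:** Our networks have no hidden biases or normalization layers, and we make no claim about the benchmarks in [1]. Theorems 1–3 concern the flow (2) with scalar inputs, and Theorem 2 leaves the case of equality undecided. Theorem 4 gives only an obstruction and does not cover constant learning rates.

## Appendix A: Proof of Theorem 1

Throughout, $c$ and $C$ denote positive constants that may change between occurrences. Put $X_c=\|w_c\|^2/(2N_c)$ and $X_s=\|w_s\|^2/(2N_s)$.

The map $F$ is positively homogeneous of degree one in each layer. Its Jacobian with respect to $W_n$, applied to $W_n$, therefore equals $F$. This *Euler identity* passes to Clarke Jacobians by limits and convex combinations. It also holds for backpropagation, because $z\sigma'(z)=\sigma(z)$ for any value of $\sigma'(0)$.

For a sample $(x,y)$ and a prior with $p_y>0$, define

$$\Phi=-\nabla_s\ell_p(y,s(x))\cdot F(x),\qquad \Psi=-\nabla_s\ell_p(y,s(x))\cdot b .$$

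Convexity gives $\Phi+\Psi\le\ell_p(y,0)$. Since $\|\nabla_s\ell_p\|\le2$ and only finitely many priors occur,

$$|\Psi|\le2\|b\|,\qquad \Phi\le C+2\|b\|. \tag{5}$$

The right side of (2) is upper semicontinuous with compact convex values, so trajectories exist locally. They exist for all time because $\dot b$ is bounded and $\dot X_c,\dot X_s$ are averages of $\Phi$.

**Lemma 1.** *Along a trajectory there are $K_s(t),K_c(t)\ge0$ such that, almost everywhere,*

$$\dot f=K_sG_s+K_cG_c,\quad \dot\beta=-2H,\quad \dot X_s=fG_s,\quad \dot X_c=fG_c,\quad f^2\le2K_cX_c .$$

*Proof.* Let $(j_c,j_s)$ be the selected gradient of $f$, so that $\dot w_c=G_cj_c$ and $\dot w_s=G_sj_s$. A locally Lipschitz semialgebraic function obeys the chain rule along any absolutely continuous curve, for almost every time and every Clarke subgradient [18, Theorem 5.8]. This gives the first equation with $K_\bullet=\|j_\bullet\|^2$.

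Next, $\dot b_2=H=-\dot b_1$. The Euler identity gives $j_\bullet\cdot w_\bullet=N_\bullet f$, which yields the equations for $X_\bullet$. The inequality follows from Cauchy–Schwarz. ∎

**Lemma 2.**

*(a) $H,G_s,G_c$ decrease strictly in $f$ and increase strictly in $\beta$. They vanish on the graphs of strictly increasing analytic functions $h,g_s,g_c$ of $\beta$. Moreover, $h(0)=0$, $g_s>h$ and $\Delta(0)>0$.*

*(b) As $\beta\to\infty$, each of $h/\beta$, $g_s/\beta$ and $g_c/\beta$ tends to $a^*=2/(r_1+r_2)$. If $r_2\omega_{21}-r_1\omega_{12}\ne0$, then $\Delta$ eventually has the sign of this number.*

*(c) There is $C_0$ such that $-H\le C_0|G_c|$ whenever $\Delta(\beta)\le0$ and $f\ge g_c(\beta)$.*

*Proof.* For either side,

$$-\alpha'(u)=\mathbb E\frac{p_1p_2^2e^u}{(p_1+p_2e^u)^2},\qquad (e^u\alpha(u))'=\mathbb E\frac{p_1^2p_2e^u}{(p_1+p_2e^u)^2}. \tag{6}$$

By Assumption 1, both expressions lie between $ce^{-|u|}$ and $Ce^{-|u|}$.

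(a) Since $x>0$, (6) gives the signs of the partial derivatives. Each function is positive as $f\to-\infty$ and negative as $f\to\infty$. The analytic implicit function theorem gives the graphs. Clearly $H(0,0)=0$. On $H=0$ we have $G_s=\langle x-x_0\rangle>0$ for any $x_0\in(r_1,r_2)$. Hence $g_s>h$ and $\Delta(0)=\omega(0)G_s(0,0)>0$.

(b) Let $f=a\beta$ with $1/r_2<a<1/r_1$. In each of the three functions, the class 2 term has order $e^{-\beta(ar_2-1)}$ and the class 1 term has order $e^{-\beta(1-ar_1)}$. The first dominates if $a<a^*$ and the second if $a>a^*$. This proves the limits.

On $H=0$, the two terms of $H$ have a common value $m>0$. As $\beta\to\infty$, their normalized weights concentrate at $r_2$ and $r_1$, where $u\to+\infty$ and $u\to-\infty$ respectively. Thus $\Delta/m\to r_2\omega_{21}-r_1\omega_{12}$.

(c) By (6), $|\partial_fH|\le C_0|\partial_fG_c|$ everywhere for some $C_0$. The hypothesis gives $g_c\le h$. If $f\le h$, then $-H\le0$. Otherwise,

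$$-H=\int_h^f|\partial_fH|\le C_0\int_{g_c}^f|\partial_fG_c|=C_0|G_c|. \qquad ∎$$

We now prove the theorem in three steps. Note that $\Delta$ has the sign of $g_c-h$.

**Step 1 (An invariant strip).** Let $\underline g=\min(h,g_c)$ and $\overline g=\max(g_s,g_c)$. Where $f<\underline g(\beta)$, all of $H,G_s,G_c$ are positive, so $\dot f\ge0$ and $\dot\beta<0$. Hence $f-\underline g(\beta)$ is nondecreasing while it is negative. Symmetrically, $f-\overline g(\beta)$ is nonincreasing while it is positive. The strip $\underline g(\beta)\le f\le\overline g(\beta)$ is therefore forward invariant.

Start at a time when $(f,\beta)=(f_0,\beta_0)$ has positive coordinates. Until the trajectory enters the strip, both coordinates are monotone. During this time $f$ stays between $f_0$ and $h(\beta_0)$, and $\beta$ stays between $\beta_0$ and $h^{-1}(f_0)$. So either the trajectory enters the strip with $\beta>0$, or:

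$(*)$ $\beta$ has finite total variation, and $(f,\beta)$ eventually stays in a compact subset of $(0,\infty)^2$.

**Step 2 (Motion inside the strip).** In the strip, $\dot\beta\ge-2H(\underline g(\beta),\beta)$. The right side is locally Lipschitz in $\beta$ and vanishes at every $\zeta$ with $\Delta(\zeta)\ge0$. By Gronwall's inequality, once $\beta\ge\zeta$ for such a $\zeta$, we have forever after

$$\beta\ge\zeta,\qquad f\ge\underline g(\zeta)=h(\zeta). \tag{7}$$

Since $\Delta(0)>0$, this applies with some $\zeta>0$.

The zeros of the analytic function $\Delta$ have no accumulation point. They cut $[\zeta,\infty)$ into intervals, closed on the left, which by (7) are visited in increasing order. If infinitely many are visited, then $\beta\to\infty$. Otherwise $\beta$ eventually stays in one interval, and there are two cases.

- If $\Delta\ge0$ on the interval, then $f\ge h(\beta)$, so $\beta$ is nondecreasing. Either $\beta\to\infty$ or $(*)$ holds.
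- If $\Delta\le0$ on the interval, then $f\ge g_c(\beta)$, so $G_c\le0$. Lemmas 1 and 2(c) give

$$\dot\beta\le2C_0|G_c|\le-\frac{2C_0}{h(\zeta)}\dot X_c . \tag{8}$$

In the second case the total increase of $\beta$ is finite, because $X_c\ge0$. As $\beta\ge\zeta$, $(*)$ holds.

**Step 3 (The limit).** If $\beta\to\infty$ in the strip, then $f/\beta\to a^*\in(1/r_2,1/r_1)$ by Lemma 2(b). The margin diverges.

Suppose that $(*)$ holds, and let $\beta_\infty=\lim\beta$. Then $\int|H|\,dt<\infty$. On compact sets $|H|\ge c|f-h(\beta)|$, so $\int|f-h(\beta)|\,dt<\infty$. Integrating the equations for $X_s$ and $X_c$ gives

$$X_s/t\to h(\beta_\infty)\,G_s(h(\beta_\infty),\beta_\infty)>0,\qquad X_c/t\to h(\beta_\infty)\Delta(\beta_\infty).$$

In particular, $\Delta(\beta_\infty)\ge0$.

Assume that $\Delta(\beta_\infty)>0$. Choose $f_1$ strictly between $h(\beta_\infty)$ and $\min(g_s,g_c)(\beta_\infty)$. For large $t$, the inequality $f\le f_1$ implies $G_s,G_c\ge c$, and hence

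$$\dot f\ge cK_c\ge \frac{cf^2}{2X_c}\ge\frac{c'}{t}.$$

Thus $f\ge f_1$ from some time on, which contradicts the integrability of $|f-h(\beta)|$. Therefore $\Delta(\beta_\infty)=0$. ∎

## Appendix B: Proof of Theorem 2

(a) By Lemma 2(b), $\Delta<0$ for large $\beta$, so $\Delta$ has finitely many positive zeros. The unbounded interval in Step 2 falls under (8), which excludes $\beta\to\infty$. Active trajectories therefore stall, and inactive ones never separate the data.

(b) Choose $\zeta>0$ with $\Delta>0$ on $[\zeta,\infty)$. The conditions $\beta>\zeta$ and $h(\beta)<f<g_s(\beta)$ define a nonempty open set of initializations inside the strip. By (7), these trajectories cannot converge to a zero of $\Delta$. By Theorem 1, they fit the data.

(c) Here $\Delta(\beta)=\omega\,G_s(h(\beta),\beta)>0$, so a stall is impossible. ∎

## Appendix C: Proof of Theorem 3

We may assume $\varepsilon<1$. Let $x=1+\delta z$ with $\delta\in(0,1)$. Class 2 lies at $z=0$. Class 1 lies at $z=-\xi$ with probability $1-\varepsilon$ and at $z=-1$ with probability $\varepsilon$, where $\xi\in(0,1)$.

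Write $u=\vartheta z+\mu$, where $\vartheta=\delta f$ and $\mu=f-\beta$. With $\psi(u)=e^u\alpha_s(u)$, the curve $H=0$ becomes

$$\alpha_s(\mu)=(1-\varepsilon)\psi(\mu-\xi\vartheta)+\varepsilon\psi(\mu-\vartheta). \tag{9}$$

Its solution $\mu_\xi(\vartheta)$ does not depend on $\delta$, and is also defined for $\xi=0$.

Since $\alpha_s$ decreases and $\psi$ increases, $\mu_\xi(\vartheta)\ge\mu_0(\vartheta)>0$ for $\vartheta>0$. Also $\mu_0(0)=0$ and $\mu_0'(0)=\varepsilon\psi'(0)/(\psi'(0)-\alpha_s'(0))>0$. Hence, for any $\vartheta_0>0$ and all sufficiently small $\xi$,

$$\mu_\xi(\vartheta)>\xi\vartheta\qquad(0<\vartheta\le\vartheta_0). \tag{10}$$

On this part of the curve, the point of mass $1-\varepsilon$ is strictly misclassified. Suppose that a trajectory stalls with $\delta h(\beta_\infty)\le\vartheta_0$. Since $\beta$ converges and $|f-h(\beta)|$ is integrable, that point is misclassified outside a set of times of finite measure. The accuracy is then at most $(1+\varepsilon)/2$. It remains to produce such stalls.

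(a) Take $\vartheta_0=1$ and fix $\xi$ satisfying (10). On the curve, monotonicity of $\omega$ gives

$$\Delta\le\alpha_s(\mu)\,\big[\omega(\mu)-(1-\delta)\,\omega(\mu-\xi\vartheta)\big].$$

The ratio $\omega(\mu)/\omega(\mu-\xi\vartheta)$ is continuous in $\vartheta$, independent of $\delta$, and less than one. By Lemma 2(b), it tends to $\omega_{21}/\omega_{12}<1$ as $\vartheta\to\infty$. Its supremum over $\vartheta\ge1$ is therefore less than one. For small $\delta$, we get $\Delta<0$ whenever $\vartheta\ge1$. As in Appendix B(a), every active trajectory stalls, necessarily with $\delta h(\beta_\infty)<1$. Inactive trajectories satisfy the bound at all times.

(b) Since $\omega$ is analytic and nonconstant, there is $\vartheta_0>0$ with $\omega(-\vartheta_0)\ne\omega(0)$. At $\xi=0$ and $\vartheta=\vartheta_0$, (9) gives

$$\langle\omega(u)\rangle=\varepsilon\,\psi(\mu-\vartheta_0)\,[\omega(\mu)-\omega(\mu-\vartheta_0)].$$

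As $\varepsilon\to0$ we have $\mu\to0$. After decreasing $\varepsilon$, this quantity is nonzero, and it remains nonzero for a small $\xi>0$ satisfying (10).

If it is positive, exchange the class names and replace $z$ by $-z$. This gives another threshold task. At the same $\vartheta$, all scores and residuals change sign, so the same point is misclassified and $\langle\omega(u)\rangle$ becomes negative.

For small $\delta$, we now have $\Delta=\langle\omega(u)\rangle+\delta\langle z\,\omega(u)\rangle<0$ at the point $\beta_1$ with $\delta h(\beta_1)=\vartheta_0$. Let $\zeta>0$ be the largest zero of $\Delta$ below $\beta_1$. Consider the initializations with

$$h(\beta)<f<g_s(\beta),\qquad \zeta<\beta,\qquad \beta+2C_0X_c/h(\zeta)<\beta_1 .$$

This set is open. It is nonempty because shrinking the client layers and enlarging $W_N$ preserves $f$ and makes $X_c$ arbitrarily small. By (7) and (8), $\beta$ stays in $[\zeta,\beta_1)$. Theorem 1 gives $\beta_\infty=\zeta$, as required. ∎

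## Appendix D: Proof of Theorem 4

For $\kappa,\lambda>0$, let $V=X_c+\kappa X_s+\lambda\|b\|^2/2$. By the Euler identity, $\dot V=D(\theta)$ along (2), where

$$D=\mathbb E_v\sum_{y\ne y'}\Big[(e^c_{yy'}+\kappa e^s_{yy'})\,r_y\big(F_y(v)-F_{y'}(v)\big)+\lambda e^s_{yy'}(b_y-b_{y'})\Big].$$

Here $e^\bullet_{yy'}=\mathbb E_{\Pi_\bullet}\big[p_yp_{y'}e^{s_{y'}}/\sum_jp_je^{s_j}\big]$, with the logits evaluated at $r_yv$. The function $D$ is continuous.

**Lemma 3.** *Under (3), there are $\kappa,\lambda,\gamma_0>0$, depending only on the radii, $\Pi_s$ and $\Pi_c$, such that $D<0$ whenever $\gamma\ge\gamma_0$.*

*Proof.* Fix $v$. All $o(1)$ terms refer to $\gamma\to\infty$ and are uniform in $v$ and in the network. We have

$$e^\bullet_{yy'}=(A^\bullet_{yy'}+o(1))\,e^{s_{y'}-s_y}.$$

Put $f_y=F_{y+1}(v)-F_y(v)$ and $\beta_y=b_y-b_{y+1}$. The definition of the margin gives $r_{y+1}f_y-\beta_y\ge\gamma$ and $\beta_y-r_yf_y\ge\gamma$. Therefore $f_y>0$, $\beta_y\ge\gamma$, and $a_y:=f_y/\beta_y\in[1/r_{y+1},1/r_y]$. Define

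$$m_y^+=e^{-(r_{y+1}f_y-\beta_y)},\qquad m_y^-=e^{-(\beta_y-r_yf_y)} .$$

The ordered pairs $(y+1,y)$ and $(y,y+1)$ contribute

$$\begin{aligned}&\beta_yA^s_{y+1,y}\,m_y^+\big[(\omega_{y+1,y}+\kappa)r_{y+1}a_y-\lambda+o(1)\big]\\ +\;&\beta_yA^s_{y,y+1}\,m_y^-\big[\lambda-(\omega_{y,y+1}+\kappa)r_ya_y+o(1)\big].\end{aligned} \tag{11}$$

Choose $\lambda/2$ strictly between the two sides of (3), and let $a_y^*=2/(r_y+r_{y+1})$. For sufficiently small $\kappa,\epsilon>0$ and large $\gamma$, the first bracket is at most $-\epsilon$ when $a_y\le a_y^*+\epsilon$. The second is at most $-\epsilon$ when $a_y\ge a_y^*-\epsilon$. Both brackets are bounded, and

$$m_y^+/m_y^-=e^{-\beta_y(r_y+r_{y+1})(a_y-a_y^*)} .$$

So when $|a_y-a_y^*|>\epsilon$, the term whose bracket may be positive is negligible against the other. In every case, (11) is at most $-c\beta_y(m_y^++m_y^-)$.

Now let $y'\ge y+2$ and $S=\sum_{y<j<y'}\beta_j\ge\gamma$. For these $j$, we have $r_yf_j-\beta_j\le-(1-r_y/r_j)\beta_j$. The pair $(y,y')$ thus contributes at most

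$$Cm_y^-(\beta_y+S)e^{-cS}=o(1)\,\beta_ym_y^- .$$

For $y'\le y-2$, use $r_yf_j-\beta_j\ge(r_y/r_{j+1}-1)\beta_j$ for $y'\le j\le y-2$. In the same way, the contribution is $o(1)\,\beta_{y-1}m^+_{y-1}$. Summing over pairs and averaging over $v$ proves the lemma. ∎

**Part (a).** Suppose that $\gamma\ge\gamma_0$ from some time on. Then $V$ is eventually nonincreasing, so $\theta$ stays in a compact subset of $\{\gamma\ge\gamma_0\}$. There $D\le-c$, which forces $V\to-\infty$. This is impossible.

**Part (b).** Let $\mathcal F_t$ be the history before round $t$, and let $R_t=1+\|\theta^t\|$. Within distance one of $\theta^t$, sample gradients have norm at most $CR_t^{N-1}$. If $\eta_t^2R_t^{3N}\le c_0$ for a small constant $c_0$, all local iterates of the round lie within $C\eta_tR_t^{N-1}\le1$ of $\theta^t$.

By the Euler identity, one local step changes $X_s$, or a client's copy of $X_c$, by $\eta_t$ times a minibatch average of $\Phi$, plus $O(\eta_t^2R_t^{2N})$. The same holds for $\|b\|^2/2$ with $\Psi$. Both $\Phi$ and $\Psi$ are $CR_t^{2N-1}$-Lipschitz in this region. Evaluating them at $\theta^t$ therefore costs $O(\eta_t^2R_t^{3N})$. By convexity, the aggregated $X_c$ is at most the weighted mean of its copies. Taking expectations,

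$$\mathbb E[V(\theta^{t+1})\mid\mathcal F_t]\le V(\theta^t)+I\eta_tD(\theta^t)+C\eta_t^2R_t^{3N}. \tag{12}$$

We use the Robbins–Siegmund theorem [19]. It states that if nonnegative adapted variables satisfy $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t+Y_t-Z_t$, then almost surely on $\{\sum Y_t<\infty\}$, $V_t$ converges and $\sum Z_t<\infty$.

Call a round *regular* if $\gamma(\theta^t)\ge\gamma_0$ and $\eta_t^2R_t^{3N}\le c_0$. In regular rounds, take $Y_t=C\eta_t^2R_t^{3N}$ and $Z_t=-I\eta_tD(\theta^t)$. In other rounds, take $Y_t=\mathbb E[V(\theta^{t+1})\mid\mathcal F_t]$ and $Z_t=0$.

Consider the event on which (4) holds and $\liminf\gamma>\gamma_0$. On it, all but finitely many rounds are regular, so $\sum Y_t<\infty$. Almost surely on this event, $\theta^t$ is bounded and $\sum\eta_t|D(\theta^t)|<\infty$. By compactness, $D(\theta^t)\le-c$ eventually, contradicting $\sum\eta_t=\infty$. The event therefore has probability zero.

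**Part (c).** Let $\tau_t=\sum_{i=0}^t(i+1)^{-q}\ge1$ and $\Lambda=1+\|\theta^0\|$. The condition on $q$ gives

$$\sum_t(t+1)^{-2q}\tau_t^{3N}<\infty. \tag{13}$$

We claim that throughout round $t$, each of $w_s$, $b$ and the copies of $w_c$ has norm at most $\Lambda\tau_t$. We argue by induction over local steps, noting that aggregation does not increase the largest norm. By (5) and the induction hypothesis, after a step in round $t$ each squared norm is at most

$$\|\theta^0\|^2+CI\sum_{i\le t}\big[\eta_i\Lambda\tau_i+\eta_i^2(\Lambda\tau_i)^{2N}\big]\le\|\theta^0\|^2+C'\eta_0\tau_t^2 .$$

By (13), $C'$ is independent of $t$ and of $\eta_0\le1$. If $C'\eta_0\le1$, the right side is at most $\Lambda^2\tau_t^2$, which proves the claim. Now (4) follows from (13), and part (b) applies. ∎
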